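\documentclass[final,sort&compress,5p,times]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tb}{\bar{\tilde{\tau}}}
\newcommand{\ee}{\mathrm{e}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of Ultimate Boundedness for Positive Systems with a Power Law Input Delay, Input Saturation, and a Bounded Auxiliary Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive systems such as the coagulation cascade can have inputs that saturate and that act after a state-dependent power law delay. Ghetmiri and Menezes proposed a switching controller for such systems. Assuming four gain conditions and a bounded auxiliary error, they used three Lyapunov-Krasovskii functionals to derive an ultimate bound on the tracking error. Here, two scalar differential inequalities show that the bounded-error assumption alone gives an explicit ultimate bound for their error system, for all positive gains. Under their first three gain conditions, and with a positive bound on the delay mismatch, this recovers their estimate once its unspecified constant $m$ reaches an explicit threshold. Their fourth gain condition can never be met, so the theorem as printed is also true, vacuously, for every $m$. An example shows that a threshold on $m$ is unavoidable when that condition is removed. For the coagulation model with a bounded smooth reference, the bounded-error assumption is verified under a small-gain condition.
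\end{abstract}

\end{frontmatter}

\section{Introduction}
The states of a positive system \cite{farina} represent quantities that cannot be negative, such as protein concentrations. Actuation in these systems is often one-sided, limited in size, and delayed. Ghetmiri and Menezes \cite{gm} treated these three features together, for a cascade whose input delay is an unknown power of the last state. Their main theorem states that a switching controller makes the tracking error uniformly ultimately bounded. All of our references to \cite{gm} are to the arXiv text of December 2022.

That analysis belongs to a line of robust designs built on filtered tracking errors \cite{xian}. Lyapunov-Krasovskii (LK) functionals extend such designs to time-varying input delays that are known \cite{kamalapurkar} or unknown \cite{obuz}. The proof in \cite{gm}, which is the only one of that theorem that we know, adapts the functionals of \cite{obuz}. Unlike \cite{kamalapurkar}, however, it assumes in advance that the highest-order filtered error is bounded. It uses this assumption near the end, to assert that the terms of a certain error equation are bounded.

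Our observation is that this step, once carried out, makes the LK analysis unnecessary. The principle behind it is classical in sliding mode control: a bound on a filtered error passes through stable filters to a bound on the tracking error \cite{slotine,bessa}. The telescoping identity that we use comes with the error variables of \cite{xian}, and also appears in \cite{gm}. The contributions are:
\begin{enumerate}[(1)]
\item a short proof of an explicit ultimate bound for the error system of \cite{gm}, using only its bounded-error assumption. The estimate of \cite{gm} follows under three of its four gain conditions, for a positive delay mismatch bound and an explicit choice of the constant $m$ that \cite{gm} leaves unspecified;
\item a proof that the fourth gain condition is unsatisfiable, which settles the printed theorem for every $m$, and an example showing that $m$ cannot be arbitrary without that condition;
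\item two complements: a bound that accounts for jumps of the control at switching times when the drift and the auxiliary error are bounded, and a small-gain test of the bounded-error assumption for the coagulation model.
\end{enumerate}

Section~\ref{sec:motivation} recalls the application. Section~\ref{sec:theory} sets up the closed loop and states the results. Section~\ref{sec:application} returns to the application and compares the proofs, and Section~\ref{sec:conclusions} concludes. Proofs are in the Appendix.

\section{Biomolecular Problem Motivation}\label{sec:motivation}
The thrombin model of \cite{menezes}, in the realization used in \cite{gm}, is
\begin{equation}\label{coag}
\begin{split}
\dot x_1&=x_2-d_1x_1,\\
\dot x_2&=x_3-d_2x_2,\\
\dot x_3&=-d_3x_3+g\big(u(t-\tau(x_3))\big),
\end{split}
\end{equation}
with degradation rates $d_i>0$. The three states are the concentrations of thrombin, prothrombinase, and the complex of tissue factor with factor VIIa. Added protein has diminishing effect, which the saturation $g$ represents, and the measured delay $\tau$ follows a power law. The aim is to keep thrombin near a prescribed profile after trauma.

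\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Formulation}
The general plant of \cite{gm} has state $\mathbf{x}\in\mathbb{R}_+^n$ and dynamics
\begin{equation}\label{plant}
\begin{split}
\dot x_i&=x_{i+1}+h_i(\mathbf{x}),\qquad 1\le i<n,\\
\dot x_n&=f(\mathbf{x})+g\big(u(t-\tau)\big),
\end{split}
\end{equation}
where $h_i=-d_ix_i+\mathcal{H}_i$ and $f=-d_nx_n+\mathcal{F}$, with $d_i,\mathcal{H}_i,\mathcal{F}\ge0$. The saturation and the delay are
\[
g(u)=\frac{\beta}{1+\ee^{-k_s(u-\eta)}},\qquad \tau=\gamma x_n^{-k_d},
\]
with positive parameters and $\eta\ge\beta$. The input and the error signals are zero at negative times. The state $x_1$ is to follow a reference $x_r\ge0$. We keep the numbering of the assumptions in \cite{gm}.

\begin{assumption}\label{a1}
For some $\varphi_1>0$, $x_n(t)>\varphi_1$ at all times.
\end{assumption}
\begin{assumption}\label{a2}
The delay is differentiable and $|\dot\tau|<\varphi_2$, where $\varphi_2>d_nk_d\gamma\varphi_1^{-k_d}$.
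\end{assumption}
\begin{assumption}\label{a3}
The maps $f$, $g$, $h_i$ are differentiable. The maps $f$ and $h_i$ are bounded, as are their partial derivatives up to orders $1$ and $n-i+1$, respectively.
\end{assumption}
\begin{assumption}\label{a4}
Each of $\dot x_r,\ddot x_r,\ldots$ exists and is bounded.
\end{assumption}

\subsection{Controller and Error System}
Set $e_0=0$, $e_1=x_r-x_1$, and
\begin{equation}\label{chain}
e_{i+1}=\dot e_i+e_i+e_{i-1},\qquad 1\le i<n.
\end{equation}
Then $e_n=\sum_{j=0}^{n-1}a_{n,j}e_1^{(j)}$ with constant coefficients, and $a_{n,0}>0$ is the $n^{th}$ Fibonacci number. Let $s(t)=1$ if $e_1(t)\ge0$, and $s(t)=0$ otherwise. For gains $k,\lambda,\alpha>0$, the controller of \cite{gm} is
\begin{equation}\label{controller}
\begin{split}
u&=sw,\qquad w=k\big(e_n-e_n(0)\big)+\nu,\\
\dot\nu&=k(\lambda e_n+\alpha e_u).
\end{split}
\end{equation}
Its auxiliary error is
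\begin{equation}\label{ea}
e_a=\dot e_n+\lambda e_n+\alpha e_u,
\end{equation}
so that $\dot w=ke_a$. In \cite{gm}, the signal $e_u$ is given by
\begin{equation}\label{eu}
e_u(t)=-\int_{t-\hat\tau}^t\dot u(\theta)\,d\theta,\qquad \dot u=kse_a.
\end{equation}
Here $\hat\tau=\hat\gamma x_n(0)^{-\hat k_d}>0$ is a constant estimate of the delay, and $\tb\ge0$ will denote a bound on $|\tau-\hat\tau|$. The expression for $\dot u$ in \eqref{eu} leaves out any jumps of $u$ at switching times. We follow \cite{gm} in using \eqref{eu}, and treat the jumps in Proposition~\ref{prop:jumps}.

\begin{assumption}\label{a5}
For some constant $\psi$, $|e_a|<\psi$ on $[0,\infty)$.
\end{assumption}

As in \cite{gm}, the results concern solutions on $[0,\infty)$. We require only that $\mathbf{x}$, $\nu$, and $e_1,\ldots,e_n$ be locally absolutely continuous, and relations involving derivatives are understood almost everywhere. Assumptions~\ref{a1}, \ref{a2}, and \ref{a5} refer to the solution under study. An ultimate bound is \emph{uniform} if, for fixed constants, the time needed to come permanently within a given margin of it depends only on that margin and on a bound for $e_1(0),\ldots,e_n(0)$.

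\subsection{Stability Analysis}
We first collect the notation needed to state the theorem of \cite{gm}. Let $\varepsilon_1,\varepsilon_2,\omega_1,\omega_2,\omega_3$ be positive constants, with
\begin{equation}\label{omega2}
\omega_2=\frac{k\alpha}{1-\varphi_2},
\end{equation}
and put
\begin{align*}
\sigma&=\min\Big\{1,\ 1-\frac{\varepsilon_2}{2},\ \lambda-\frac{\alpha}{2\varepsilon_1}-\frac{1}{2\varepsilon_2},\\
&\hspace{4.5em}\frac{\omega_3}{4\hat\tau}-\frac{\alpha\varepsilon_1}{2}-\frac{k^2}{4\omega_1},\ \frac{k\alpha}{8}\Big\},\\
\Delta&=\frac12\min\Big\{\frac\sigma2,\ \frac{\omega_3k^2}{4\omega_1},\ \frac{\omega_3k^2}{4\omega_2},\ \frac{1}{4(\tb+\hat\tau)}\Big\}.
\end{align*}
Let $z=[e_1,\ldots,e_n,e_u,e_a]^T$ and $y=[z^T,\sqrt{Q_1},\sqrt{Q_2},\sqrt{Q_3}]^T$, where
\begin{gather*}
Q_1=\omega_1\int_{t-\hat\tau}^te_a^2\,d\theta,\qquad Q_2=\omega_2\int_{t-\tau}^te_a^2\,d\theta,\\
Q_3=\omega_3\int_{t-\tb-\hat\tau}^t\int_\xi^t\dot u^2\,d\theta\,d\xi.
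\end{gather*}
With $\mathbf{x}_r=[x_r,\ldots,x_r^{(n-1)}]^T$, define
\begin{align*}
N_1&=x_r^{(n+1)}-\dot f(\mathbf{x}_r),\\
N_2&=\dot f(\mathbf{x}_r)-\dot f(\mathbf{x})-\sum_{i=1}^{n-1}h_i^{(n-i+1)}(\mathbf{x})\\
&\quad+\sum_{j=0}^{n-2}a_{n,j}e_1^{(j+2)}+\lambda\dot e_n+e_n,
\end{align*}
all derivatives being in time. In \cite{gm}, $c_1>0$ is a bound on $|N_1|$, and $\rho$ is a positive, strictly increasing, unbounded function with $|N_2|\le\rho(\|z\|)\|z\|$. The domain $\mathscr{D}$ consists of those $y$ for which $\rho(\|y\|)<\sqrt{\sigma k\alpha/2}$ and $z$ is bounded by $\psi$. Finally, $m$ is a positive constant that bounds $\ddot u$. No value is assigned to it in \cite{gm}, and any larger number has the same property.

\begin{theorem}[{\cite[Theorem 1]{gm}}]\label{thm:source}
Let Assumptions~\ref{a1}--\ref{a5} hold for \eqref{plant}--\eqref{eu}, and let
\begin{gather}
\varepsilon_2<2,\quad \lambda>\frac{\alpha}{2\varepsilon_1}+\frac{1}{2\varepsilon_2},\quad \frac{\omega_3}{4\hat\tau}>\frac{\alpha\varepsilon_1}{2}+\frac{k^2}{4\omega_1},\label{g123}\\
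\tb<\frac{\frac{k\alpha}{8}-\omega_1-\omega_2-\frac\alpha2-\omega_3k\hat\tau}{\omega_3k}.\label{g4}
\end{gather}
Then solutions that start in $\mathscr{D}$ are uniformly ultimately bounded, with
\begin{equation}\label{printed}
\limsup_{t\to\infty}|e_1|\le\sqrt{\frac{2c_1^2+k\alpha^2\tb^2m^2}{k\alpha\Delta}}.
\end{equation}
\end{theorem}

\noindent\textit{Proof.} See Appendix.

That proof covers every $m$, and it is short because \eqref{g4} is unsatisfiable. The substantive question is therefore whether the conclusion survives without \eqref{g4}. The next theorem answers it, and makes no use of the inconsistency. It also dispenses with Assumptions~\ref{a1}--\ref{a4} and with $\mathscr{D}$.

\begin{theorem}\label{thm:direct}
For any $k,\lambda,\alpha>0$, the solutions of \eqref{plant}--\eqref{eu} that satisfy Assumption~\ref{a5} obey the uniform ultimate bound
\begin{equation}\label{direct}
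\limsup_{t\to\infty}|e_1|\le\limsup_{t\to\infty}|e_n|\le\epsilon:=\frac{(1+k\alpha\hat\tau)\psi}{\lambda}.
\end{equation}
If also \eqref{g123} holds and $\tb>0$, then \eqref{printed} holds for every
\begin{equation}\label{mstar}
m\ge m_*:=\frac{\epsilon}{\tb}\sqrt{\frac{\Delta}{\alpha}}.
\end{equation}
Here $\omega_2$ may be any positive number.
\end{theorem}

\noindent\textit{Proof.} See Appendix.

In particular, under these hypotheses, if $m_0$ bounds $\ddot u$, then $m=\max\{m_0,m_*\}$ bounds $\ddot u$ and satisfies \eqref{printed}.

\begin{remark}
Enlarging $m$ is not always necessary. In \cite{gm}, $m$ arises from $\ddot u=ks\dot e_a$ by bounding each term of an expansion of $\dot e_a$, one term of which is $-e_n$. Adding those bounds gives an $m$ with $m\ge k\sup|e_n|$, so $\limsup|e_1|\le m/k$ by \eqref{direct}. Under \eqref{g123} we have $0<\Delta\le k\alpha/32$, so the right side of \eqref{printed} is at least $\tb m\sqrt{32/k}$. Hence \eqref{printed} holds with this same $m$ whenever $32k\tb^2\ge1$.
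\end{remark}

\begin{remark}
The whole vector $y$ is uniformly ultimately bounded as well. Put $T=\tb+\hat\tau\ge\tau$. The proof of Theorem~\ref{thm:direct} gives $\limsup\sum_{i=1}^ne_i^2\le2\epsilon^2$. Inserting $|e_a|<\psi$ in the other components gives
\[
\limsup_{t\to\infty}\|y\|^2\le2\epsilon^2+\psi^2\big(1+k^2\hat\tau^2+\omega_1\hat\tau+\omega_2T+\tfrac12\omega_3k^2T^2\big).
\]
\end{remark}

The next two results mark the scope of Theorem~\ref{thm:direct}. Neither is used to prove the theorems. The first shows that a restriction such as \eqref{mstar} cannot be avoided.

\begin{proposition}\label{prop:example}
There are a plant with $n=2$, a constant reference, gains satisfying \eqref{g123}, and a solution in $\mathscr{D}$ satisfying Assumptions~\ref{a1}--\ref{a5}, along which
\[
N_1=0,\qquad \ddot u=0,\qquad \tau=\hat\tau,
\]
and $|e_1|=|e_a|/\lambda$ is a positive constant. All positive values of $c_1$, $m$, and $\tb$ are thus valid bounds. For each fixed $m$, \eqref{printed} fails when $c_1$ and $\tb$ are small enough.
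\end{proposition}

\noindent\textit{Proof.} See Appendix.

Letting $\psi$ decrease to $|e_a|$ in this example shows that \eqref{direct} is sharp to within the factor $1+k\alpha\hat\tau$. The second result shows that boundedness does not depend on leaving the jumps of $u$ out of \eqref{eu}.

\begin{proposition}\label{prop:jumps}
Replace \eqref{eu} by $e_u(t)=u(t-\hat\tau)-u(t)$, and let Assumptions~\ref{a3}--\ref{a5} hold. Then $|e_1(t)|\le\epsilon'$ for all $t\ge0$, where $\epsilon'$ depends only on $n,k,\lambda,\alpha,\hat\tau,\psi,\beta$ and the bounds on $f$, $h_i$, and $\dot x_r$. If also \eqref{g123} holds and $\tb>0$, then \eqref{printed} holds under \eqref{mstar} with $\epsilon'$ in place of $\epsilon$.
\end{proposition}

\noindent\textit{Proof.} See Appendix.

\section{Controller Application}\label{sec:application}

\subsection{Coagulation Model}
Assumption~\ref{a5} is a hypothesis about the closed loop, and \cite{gm} supports it on biological grounds. For the motivating model it can be checked.

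\begin{proposition}\label{prop:coag}
Consider \eqref{coag} with \eqref{chain}--\eqref{eu}. If $x_r$ and its first three derivatives are bounded and $k\alpha\hat\tau<1$, then every solution satisfies Assumption~\ref{a5} for some $\psi$.
\end{proposition}

\noindent\textit{Proof.} See Appendix.

The nominal simulations of \cite{gm} use $k=0.15$, $\alpha=5$, $\lambda=0.1$, and $\hat\tau=0.2$, with references $200\tanh^2(0.15t)$ and $300+100\sin(0.15t)$. Since $k\alpha\hat\tau=0.15$, Proposition~\ref{prop:coag} and \eqref{direct} apply to these data. They fall outside even \eqref{g123}, which forces $\lambda>1/4$.

\subsection{Comparison of the Proofs}
The argument in \cite{gm} differentiates $e_a$ and a Lyapunov candidate containing three LK functionals. It then uses a lemma on the delay rate, an external lemma to bound $N_2$, five instances of Young's inequality, two completions of the square, several integral estimates, Filippov solutions, and the mean value theorem. The proof of Theorem~\ref{thm:direct} bounds one integral and solves two scalar linear differential inequalities. It uses no result from \cite{gm}.

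The shorter proof also shows where the bound comes from. The plant enters only through Assumption~\ref{a5}, so \eqref{direct} certifies accurate tracking only when $\psi$ is known to be small. For the same reason, our argument does not replace the LK analysis in works such as \cite{kamalapurkar}, where no error bound is assumed.

\section{Conclusions}\label{sec:conclusions}
For the error system of \cite{gm}, a bound $\psi$ on the auxiliary error gives the ultimate tracking bound $(1+k\alpha\hat\tau)\psi/\lambda$ for all positive gains. The theorem of \cite{gm} is true as printed, but its fourth gain condition cannot be met. Under the other three, and with $\tb>0$, its estimate holds for $m\ge m_*$ and can fail for smaller $m$. We have not addressed when the controller makes the auxiliary error small, which is what a guarantee of accurate thrombin tracking would require from this approach.

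\begin{thebibliography}{9}

\bibitem{farina}
L.~Farina, S.~Rinaldi, Positive Linear Systems: Theory and Applications, John Wiley \& Sons, 2000.

\bibitem{gm}
D.~E. Ghetmiri, A.~A. Menezes, Control of positive systems with an unknown state-dependent power law input delay and input saturation, arXiv:2212.12095 (2022).

\bibitem{xian}
B.~Xian, D.~M. Dawson, M.~S. de~Queiroz, J.~Chen, A continuous asymptotic tracking control strategy for uncertain nonlinear systems, IEEE Transactions on Automatic Control 49~(7) (2004) 1206--1211.

\bibitem{kamalapurkar}
R.~Kamalapurkar, N.~Fischer, S.~Obuz, W.~E. Dixon, Time-varying input and state delay compensation for uncertain nonlinear systems, arXiv:1501.03810 (2015).

\bibitem{obuz}
S.~Obuz, J.~R. Klotz, R.~Kamalapurkar, W.~Dixon, Unknown time-varying input delay compensation for uncertain nonlinear systems, Automatica 76 (2017) 222--229.

\bibitem{slotine}
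J.-J.~E. Slotine, W.~Li, Applied Nonlinear Control, Prentice Hall, 1991, Chapter~7.

\bibitem{bessa}
W.~M. Bessa, A remark on the boundedness and convergence properties of smooth sliding mode controllers, arXiv:0802.2978 (2008).

\bibitem{menezes}
A.~A. Menezes, R.~F. Vilardi, A.~P. Arkin, M.~J. Cohen, Targeted clinical control of trauma patient coagulation through a thrombin dynamics model, Science Translational Medicine 9~(371) (2017).

\end{thebibliography}

\section*{Appendix}

\noindent\textbf{Theorem~\ref{thm:source}.}
\begin{proof}
Since $\omega_2>0$, \eqref{omega2} forces $0\le\varphi_2<1$, and hence $\omega_2\ge k\alpha$. The right side of \eqref{g4} is then negative, whereas $\tb\ge0$. No data satisfy the hypotheses, so the statement holds for every $m$.
\end{proof}

Allowing $\omega_2<0$, that is $\varphi_2>1$, would not help: then $\Delta<0$, and the right side of \eqref{printed} is not a real number.

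\medskip
\noindent\textbf{Theorem~\ref{thm:direct}.}
\begin{proof}
By \eqref{eu} and Assumption~\ref{a5}, $|e_u|\le k\hat\tau\psi$. Thus \eqref{ea} gives $|\dot e_n+\lambda e_n|\le\lambda\epsilon$, and so
\begin{equation}\label{enbound}
|e_n(t)|\le|e_n(0)|\ee^{-\lambda t}+\epsilon.
\end{equation}
This proves \eqref{direct} if $n=1$. Otherwise let $W=\sum_{i=1}^{n-1}e_i^2$. By \eqref{chain}, the cross terms in $\dot W$ telescope:
\[
\dot W=2\sum_{i=1}^{n-1}e_i(e_{i+1}-e_i-e_{i-1})=-2W+2e_{n-1}e_n.
\]
Since $2e_{n-1}e_n\le W+e_n^2$, we have $\dot W\le-W+e_n^2$, and so
\begin{equation}\label{Wbound}
e_1(t)^2\le W(t)\le W(0)\ee^{-t}+\int_0^t\ee^{-(t-\theta)}e_n(\theta)^2\,d\theta.
\end{equation}
Letting $t\to\infty$ in \eqref{enbound} and \eqref{Wbound} proves \eqref{direct}. The bound is uniform because, after \eqref{enbound} is inserted in \eqref{Wbound}, the solution enters only through $W(0)$ and $|e_n(0)|$.

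Finally, \eqref{g123} gives $\Delta>0$. For $m\ge m_*$, the right side of \eqref{printed} is at least $\tb m\sqrt{\alpha/\Delta}\ge\epsilon$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:example}.}
\begin{proof}
We place the plant at rest slightly above the reference, where the controller is off. Take $d_1=d_2=1$, $\mathcal{H}_1=x_1-\sin x_1$, and $\mathcal{F}=x_2-\sin x_2$. These maps are non-negative on $\mathbb{R}_+^2$, and $h_1=-\sin x_1$ and $f=-\sin x_2$ satisfy Assumption~\ref{a3}. Let $\beta=\eta=1$. Since $0<\sin\frac12<\frac12$, we can choose $k_s>0$ with $g(0)=\sin\frac12$. For $k\ge4$, set
\begin{gather*}
\gamma=\hat\gamma=\tfrac1{10},\quad k_d=\hat k_d=1,\quad \varphi_1=\tfrac14,\quad \varphi_2=\tfrac12,\\
\alpha=\varepsilon_1=\varepsilon_2=\omega_1=\psi=1,\quad \lambda=2,\quad \omega_3=\tfrac{6+k^2}{5}.
\end{gather*}

Let $x_r=\pi/6-\delta$ with $0<\delta<1/2$. Then $\mathbf{x}=[\pi/6,1/2]^T$, $u=0$, $\nu=-2k\delta t$ is a solution, with
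\[
e_1=e_2=-\delta,\quad s=e_u=0,\quad e_a=-2\delta,\quad \tau=\hat\tau=\tfrac15.
\]
Assumptions~\ref{a1}--\ref{a5} and \eqref{g123} hold, with $\omega_2=2k$, $\sigma=1/2$, and $N_1=0$.

We next check membership in $\mathscr{D}$. For this plant and any constant reference,
\[
N_2=\dot x_2\cos x_2+\ddot x_1\cos x_1-\dot x_1^2\sin x_1+\ddot e_1+2\dot e_2+e_2.
\]
Here $\dot x_1=e_1-e_2$, $\dot e_2=e_a-2e_2-e_u$, and $\ddot x_1=-\ddot e_1=e_2-e_1-\dot e_2$ are fixed linear forms in $z$, and $\dot x_2=\ddot x_1+\dot x_1\cos x_1$. Hence we may take $\rho(r)=C(1+r)$, with $C$ independent of $k$ and $\delta$. Fix $k\ge4$ with $k>4C^2$, so that $\rho(0)<\sqrt{\sigma k\alpha/2}$. Along our solution,
\[
\|y\|^2\le\big(6+\tfrac45(1+2k)\big)\delta^2,
\]
so $y\in\mathscr{D}$ at all times once $\delta$ is small. Fix such a $\delta$.

As $\tb$ decreases, $\Delta$ does not decrease. For fixed $m$, the right side of \eqref{printed} therefore tends to zero with $c_1$ and $\tb$, while $|e_1|=\delta$.
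\end{proof}

\noindent\textbf{Proposition~\ref{prop:jumps}.}
\begin{proof}
Write $\dot e_n+\lambda e_n=P(D)e_1$, where $D$ is differentiation and $P$ is a polynomial with $P(0)=\lambda a_{n,0}>0$. Suppose that $e_1$ has no zero on $[t-\hat\tau,t]\subset(0,\infty)$. Then $e_u(t)$ equals $0$ or $w(t-\hat\tau)-w(t)$. Since $\dot w=ke_a$, we obtain $|e_u(t)|\le k\hat\tau\psi$, and
\begin{equation}\label{local}
|P(D)e_1(t)|\le\lambda\epsilon
\end{equation}
for almost all such $t$.

Now fix any $t\ge0$, and let $L=(2n-1)(\hat\tau+1)$. Let $M$ bound $|\dot x_r|$, each $|h_i|$, and $|f|+\beta$. Integrating \eqref{plant} from the last equation to the first gives $e_1(t+\theta)=p(\theta)+r(\theta)$ on $[0,L]$, where
\begin{align*}
p(\theta)&=x_r(t)-\sum_{i=1}^n\frac{x_i(t)\,\theta^{i-1}}{(i-1)!},\\
|r|&\le R:=M\Big(L+\sum_{i=1}^n\frac{L^i}{i!}\Big).
\end{align*}
Cut $[0,L]$ into $2n-1$ intervals of length $\hat\tau+1$. The polynomial $p^2-R^2$ is zero or has at most $2n-2$ roots. Hence, on the interior $I$ of one of these intervals, either $|p|\le R$ throughout or $|p|>R$ throughout. Let $J$ be the last open subinterval of $I$ of length one. In the second case, $e_1(t+\cdot)$ has no zero on $I$, so \eqref{local} holds on $t+J$.

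For polynomials $q$ of degree less than $n$, define
\[
\|q\|_J=\sup_\phi\Big|\int_J\phi\,P(D)q\Big|=\sup_\phi\Big|\int_Jq\,P(-D)\phi\Big|,
\]
where $\phi\in C_c^\infty(J)$ and $\|\phi\|_{L^1}+\|P(-D)\phi\|_{L^1}\le1$. This is a norm, because $P(0)\ne0$ makes $P(D)$ injective on polynomials. In the first case, $\|p\|_J\le R$. In the second case, the identity
\[
\int_J\phi\,P(D)p=\int_J\phi\,P(D)e_1(t+\cdot)-\int_Jr\,P(-D)\phi
\]
gives $\|p\|_J\le\lambda\epsilon+R$.

The space of polynomials is finite-dimensional, and there are only $2n-1$ possible intervals $J$. Thus $|p(0)|\le K\|p\|_J$ with $K=K(n,\lambda,\hat\tau)$. As $e_1(t)=p(0)$, we may take $\epsilon'=K(\lambda\epsilon+R)$. The last assertion follows as in Theorem~\ref{thm:direct}.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:coag}.}
\begin{proof}
Since $0<g<\beta$ and $d_i>0$, the equations \eqref{coag} bound $x_3$, $x_2$, and $x_1$ in turn. The signal $\dot e_3+\lambda e_3$ is a fixed linear combination of these states, of $g(u(t-\tau))$, and of $x_r,\ldots,x_r^{(3)}$. Its magnitude is therefore at most a constant $B$.

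By \eqref{eu}, $e_u$ is continuous, so $S(t)=\operatorname*{ess\,sup}_{[0,t]}|e_a|$ is finite. Equations \eqref{ea} and \eqref{eu} give $S(t)\le B+k\alpha\hat\tau S(t)$. Hence Assumption~\ref{a5} holds with any $\psi>B/(1-k\alpha\hat\tau)$.
\end{proof}

\end{document}
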